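# Existence of Constrained Correlated Equilibria in Infinite Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boufous, El-Azouzi, Touati, Altman and Bouhtou state that a finite game has a constrained correlated equilibrium whenever the feasible set of distributions is non-empty, compact and convex. They leave infinite games open. This paper treats games with compact metric action sets and continuous utilities. The *label* of an action is a continuous function of it that records all that matters for feasibility. First, with at most countably many players, each having finitely many labels, every non-empty closed convex feasible set contains an equilibrium. Second, with finitely many players and a non-empty convex feasible set, exactly feasible $\varepsilon$-equilibria exist for all $\varepsilon>0$ in two cases: when at most one player has infinitely many labels, and when the constraint consists of forbidden profiles and a convex condition on the expectations of finitely many continuous functions. These results allow randomized deviations and need no Slater condition. Finally, examples show that $\varepsilon$ cannot be zero in either case, and that with two infinite label sets even approximate equilibria may fail to exist.

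## I. Introduction

A constrained correlated equilibrium [1] is a feasible distribution over action profiles from which no player has a unilateral deviation that is both feasible and profitable. The main existence theorem for this concept [1, Theorem 2] concerns finite games with a non-empty compact convex feasible set. Its authors list infinite games and existence under weaker assumptions as open directions.

Without constraints, one passes from finite to infinite games by discretizing and taking a limit. With constraints this argument fails, because a deviation may be infeasible along the approximating sequence and feasible at the limit.

We show that the answer depends on how much of each action the constraint observes. For example, a transmitter may choose one of finitely many channels and a power in an interval, while the constraint concerns only channels. We call the observed part of an action its label. For finitely many players, compact metric action sets, continuous utilities and a non-empty closed convex feasible set, we obtain the following classification.

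| Players with infinitely many labels | Equilibrium | $\varepsilon$-equilibrium for every $\varepsilon>0$ |
|---|---|---|
| none | exists (Theorem 1) | exists |
| one | may not exist (Example 2) | exists (Theorem 2) |
| two or more | may not exist | may not exist (Example 3) |

Theorem 1, our main result, also allows countably many players. It contains [1, Theorem 2], extends it to randomized deviations, and supports the equilibrium by a price common to all players. Theorem 3 adds a positive result in the last row: approximate equilibria with finite support exist under forbidden profiles and convex conditions on finitely many expectations, such as a lower bound on social welfare.

Section II reviews earlier work and Section III sets out the model. Section IV proves exact existence, Section V proves approximate existence, and Section VI gives the counterexamples. Section VII states remaining questions.

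## II. Related Work

Correlated equilibria are due to Aumann [2]. Hart and Schmeidler [3] proved their existence, without constraints, for any set of players with compact Hausdorff action sets and continuous utilities. Theorem 1 with one label per player recovers the countable, metrizable case of that result. The idea of treating deviations as Markov chains and using their stationary distributions comes from [3], [4] and [5].

With constraints, the closest work is [1]. We do not rely on its existence proof. The map to which Brouwer's theorem is applied there sums over the currently feasible deviations, so it can jump when a profitable deviation becomes infeasible. For finite games with player-specific constraints, [6] proves existence when each player has a strictly feasible deviation from every distribution, and [7] proves PPAD-completeness of the approximate problem when feasible deviations always exist. Finite Markov games are studied in [8]. Constrained stochastic games are treated in [9] under a Slater-type condition for each player. We assume no such condition, but we use the fact that all players face the same constraint.

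Several of our tools have precedents. The common price plays the role of the multiplier in Rosen's normalized equilibrium [10]. We obtain it from a Poisson equation, as one obtains the potential component of a game in [11], [12]. The eigenvalue argument in the Appendix goes back to Dmitriev and Dynkin [13]. Example 3 is inspired by the Bayesian game of Simon and Tomkowicz [14], and its resampling argument comes from the theory of recursive tree processes [15].

## III. Compact games and constrained correlated equilibria

A *compact game* $G=(\mathcal N,(\mathcal A_i),(u_i))$ has a finite or countable set of players, non-empty compact metric action sets, and utilities that are continuous on $\mathcal A=\prod_i\mathcal A_i$ with the product topology. The set $\Delta(\mathcal A)$ of Borel probability measures carries the topology of weak convergence, in which it is compact.

We write $f(p)=\int f\,dp$, $\|f\|=\sup|f|$ and, for a signed measure, $\|p\|=\sup_{\|f\|\le1}f(p)$. Matrices act on functions from the left and on measures from the right. The norm of a matrix is its largest absolute row sum. A *generator* is a square matrix with non-negative off-diagonal entries and zero row sums. It is *positive* if all its off-diagonal entries are positive.

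### A. Constrained correlated equilibrium

A *deviation* of player $i$ is a Borel transition kernel $T$ from $\mathcal A_i$ to itself. When she is recommended $a_i$, she draws her action from $T(a_i,\cdot)$. This changes the distribution $p$ of the profile into a distribution $pT$. The deviation is *pure* if it is given by a Borel map.

**Definition 1.** Let $\mathcal C\subseteq\Delta(\mathcal A)$ and $\varepsilon\ge0$. A distribution $p\in\mathcal C$ is a *constrained correlated $\varepsilon$-equilibrium* if, for every player $i$ and every deviation $T$ of $i$,
$$pT\in\mathcal C\ \Longrightarrow\ u_i(pT)\le u_i(p)+\varepsilon .$$
When $\varepsilon=0$, it is a *constrained correlated equilibrium*.

For finite games, pure deviations and $\varepsilon=0$, this is the characterization in [1, Theorem 1]. Our existence theorems allow all deviations, while our counterexamples need only pure ones. All of them therefore hold under either convention.

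### B. Labels

**Definition 2.** A *labelling* is a family of continuous surjections $\ell_i:\mathcal A_i\to\mathcal B_i$ onto compact metric spaces. Let $\mathcal B=\prod_i\mathcal B_i$, let $\ell=(\ell_i)_i$, and let $\ell p$ be the law of $\ell(a)$ under $p$. The set $\mathcal C$ is *determined by the labels* if $p\in\mathcal C$ and $\ell p'=\ell p$ imply $p'\in\mathcal C$.

Every feasible set is determined by the identity labelling, so a finite game always has finite label sets. Utilities and deviations may depend on the whole action.

## IV. Constraints on finite label sets

The proof of exact existence charges all players the same price, a function of the labels. We bound this price independently of the number of actions, which lets it pass to the limit of a discretization.

### A. A common price in finite games

Let $X$ be finite and let $\ell:X\to B$ be onto, with $|B|=m$. Let $L$ be a positive generator on $X$ with stationary distribution $\pi$. Denote by $E:\mathbb R^X\to\mathbb R^B$ the conditional expectation given the label under $\pi$, and put $Jv=v\circ\ell$. Then $EJ=I$, and $Q=ELJ$ is a positive generator on $B$ with stationary distribution $\ell\pi$.

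**Lemma 1.** *There is a linear map $\Gamma:\mathbb R^X\to\mathbb R^B$ such that $Q\Gamma=EL$ and $\|\Gamma\|\le2m$.*

**Proof of Lemma 1.** The range of $Q$ consists of the functions with mean zero under $\ell\pi$. It contains $ELu$, because $\pi L=0$. Let $v=\Gamma u$ be the unique solution of $Qv=ELu$ with mean zero under $\ell\pi$. The function $h=Jv-u$ satisfies $ELh=0$.

Let $t<t'$ be consecutive values of $v$. Put $S=\{Jv\ge t'\}$ and $\phi(a,a')=\pi(a)L(a,a')$. Since $S$ is a union of label classes and $\pi L=0$,
$$0=\sum_{a\in S}\pi(a)(Lh)(a)=\sum_{a\in S,\ a'\notin S}\big[\phi(a,a')h(a')-\phi(a',a)h(a)\big].$$
The second equality holds for any function $h$. Applied to a constant, it shows that the two families of weights have the same positive total. Thus a weighted average of $h$ on $S$ equals a weighted average of $h$ outside $S$.

Hence $h(a)\le h(a')$ for some $a\in S$ and $a'\notin S$, which gives $t'-t\le u(a)-u(a')\le2\|u\|$. As $v$ has mean zero and at most $m$ values, $\|v\|\le2m\|u\|$. ∎

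Lemma 3 in the Appendix provides constants $K_m$ such that every generator $Q$ on $m$ states satisfies
$$\int_0^\infty\|Qe^{tQ}\|\,dt\le K_m. \tag{1}$$
Put $m_i=|\mathcal B_i|$ and $\kappa_i=2m_iK_{m_i}$. For a continuous function $f$ on a product space, let $d_0(f)=\|f\|$. For $k\ge1$, let $d_k(f)$ be the uniform distance from $f$ to the continuous functions of the first $k$ coordinates. Each $d_k$ is a seminorm, and $d_k\le d_0$.

**Proposition 1.** *Let $G$ be a finite labelled game with players $1,\dots,n$, and let $\mathcal D\subseteq\Delta(\mathcal B)$ be non-empty, compact and convex. There are $p\in\Delta(\mathcal A)$ and $\lambda:\mathcal B\to\mathbb R$ such that:*

1. *$\ell p$ belongs to $\mathcal D$ and maximizes $\lambda$ on $\mathcal D$;*
2. *$p$ is an unconstrained correlated equilibrium for the utilities $u_i-\lambda\circ\ell$;*
3. *$d_k(\lambda)\le\sum_i\kappa_i\,d_k(u_i)$ for $0\le k\le n$.*

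**Proof of Proposition 1.** Let $\Lambda$ be the compact convex set of functions satisfying item 3.

*Step 1: a price for each family of generators.* Let $L=(L_i)$ be positive generators on the sets $\mathcal A_i$. Let $E_i,J_i,Q_i,\Gamma_i$ be the associated operators, each acting on coordinate $i$. Put $E=\bigotimes_iE_i$, $J=\bigotimes_iJ_i$ and $Q=\sum_iQ_i$. We claim that some $\lambda\in\Lambda$ solves
$$\sum_iEL_i(u_i-J\lambda)=0. \tag{2}$$

By Lemma 1,
$$e^{tQ}EL_i=\big(e^{tQ_i}Q_i\Gamma_i\big)\otimes\bigotimes_{j\ne i}e^{tQ_j}E_j .$$
The factors with $j\ne i$ have norm one. By (1), the operator $\Phi_i=-\int_0^\infty e^{tQ}EL_i\,dt$ is well defined and has norm at most $\kappa_i$.

Every factor sends constants to constants. Hence $\Phi_i$ sends functions of the first $k$ actions to functions of the first $k$ labels, and $d_k(\Phi_iu)\le\kappa_id_k(u)$. It follows that $\lambda=\sum_i\Phi_iu_i$ belongs to $\Lambda$.

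Let $f=\sum_iEL_iu_i$. The function $t\mapsto e^{tQ}f$ is integrable and has a limit at infinity, so this limit is zero. Therefore
$$Q\lambda=-\int_0^\infty\frac d{dt}\,e^{tQ}f\,dt=f.$$
Since $EL_iJ=Q_i$, this is (2).

*Step 2: a fixed point.* For $\eta\in(0,1)$, let $\mathcal L_\eta$ be the set of families $L$ whose off-diagonal entries lie in $[\eta,1]$. On this set $E$ depends continuously on $L$. Given $(L,\lambda,q)\in\mathcal L_\eta\times\Lambda\times\mathcal D$, put $p=qE$, so that $\ell p=q$. Associate with $(L,\lambda,q)$ all triples $(L',\lambda',q')$ in the same product such that:

- $L'$ maximizes $R(L')=\sum_i\big(L_i'(u_i-J\lambda)\big)(p)$;
- $\lambda'$ solves (2) for $L$;
- $q'$ maximizes $\lambda$ on $\mathcal D$.

This correspondence has non-empty convex values and a closed graph. Kakutani's theorem gives a fixed point. There $R(L)=0$, as one sees by integrating (2) against $q$. Hence $R\le0$ on $\mathcal L_\eta$.

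Let $(p,\lambda)$ be a limit point as $\eta\to0$. Items 1 and 3 hold at the limit, and $R(L')\le0$ whenever the off-diagonal entries of $L'$ lie in $[0,1]$. Taking a single non-zero off-diagonal entry gives each inequality required by item 2. ∎

### B. Existence in compact games

**Theorem 1.** *Let $G$ be a compact game, with finitely or countably many players, and with a labelling in which every $\mathcal B_i$ is finite. If $\mathcal C$ is non-empty, closed, convex and determined by the labels, then $G$ has a constrained correlated equilibrium $p$.*

*Moreover, $p$ can be chosen together with weights $w_i>0$ and a continuous $\lambda:\mathcal B\to\mathbb R$ so that $p$ maximizes $\lambda\circ\ell$ on $\mathcal C$ and is an unconstrained correlated equilibrium for the utilities $w_iu_i-\lambda\circ\ell$.*

**Proof of Theorem 1.** Adding players with one action if needed, assume $\mathcal N=\{1,2,\dots\}$. Choose $w_i>0$ with $\sum_i\kappa_iw_i\|u_i\|<\infty$, and replace $u_i$ by $w_iu_i$. Put $\rho_k=\sum_i\kappa_id_k(u_i)$. Uniform continuity and dominated convergence give $\rho_k\to0$. Consider
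$$\Lambda=\{\lambda\in C(\mathcal B): d_k(\lambda)\le\rho_k\text{ for all }k\ge0\}.$$
This set is closed and bounded. For every $k$ it lies within $\rho_k$ of a finite-dimensional subspace, because the label sets are finite. It is therefore compact in the uniform norm.

*Discretization.* Choose finite sets $X_i^1\subseteq X_i^2\subseteq\cdots$ whose union is dense in $\mathcal A_i$, with $\ell_i(X_i^1)=\mathcal B_i$. Fix $a^\circ\in\mathcal A$ and let
$$u_i^n(a)=u_i(a_1,\dots,a_n,a^\circ_{n+1},a^\circ_{n+2},\dots).$$
Then $u_i^n\to u_i$ uniformly, and $d_k(u_i^n)\le d_k(u_i)$.

Apply Proposition 1 to players $1,\dots,n$, with action sets $X_i^n$ and utilities $u_i^n$. For $\mathcal D$, take the set of laws of the first $n$ labels under elements of $\mathcal C$. We obtain $p^n$ and $\lambda^n$. Viewed as a function on $\mathcal B$, $\lambda^n$ belongs to $\Lambda$.

Extend $p^n$ to all players as follows. Take an element of $\mathcal C$ under which the first $n$ labels have the same law as under $p^n$, and draw all labels from it. Draw the first $n$ actions from $p^n$ conditionally on their labels. Give every later player a fixed representative of her label. The extension, still written $p^n$, belongs to $\mathcal C$ and maximizes $\lambda^n\circ\ell$ there.

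*Passage to the limit.* A subsequence of $(p^n,\lambda^n)$ converges to some $(p,\lambda)\in\mathcal C\times\Lambda$, and $p$ maximizes $\lambda\circ\ell$ on $\mathcal C$. Let $U_i=u_i-\lambda\circ\ell$. In the limit, item 2 of Proposition 1 gives
$$\int h(a_i)\,[U_i(c,a_{-i})-U_i(a)]\,dp(a)\le0 \tag{3}$$
for all continuous $h\ge0$ and all $c\in\bigcup_nX_i^n$. By continuity it holds for every $c\in\mathcal A_i$. It says that a certain signed measure on $\mathcal A_i$ is non-positive, so it also holds for bounded Borel $h\ge0$.

Let $T$ be a deviation of player $i$. Partition $\mathcal A_i$ into finitely many non-empty Borel sets $S_r$. Apply (3) with $h=T(\cdot,S_r)$ and a point $c\in S_r$, and sum over $r$. As the diameters tend to zero, we obtain $U_i(pT)\le U_i(p)$. If $pT\in\mathcal C$, then
$$u_i(pT)-u_i(p)\le(\lambda\circ\ell)(pT)-(\lambda\circ\ell)(p)\le0.\qquad\blacksquare$$

## V. Constraints on infinite label sets

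In this section there are finitely many players. The equilibria are approximate in their incentives but satisfy the constraint exactly.

### A. Nearly feasible deviations

In the next statement, distances between measures are taken in the norm $\|\cdot\|$. The number $\delta$ does not depend on the sizes of the action sets.

**Proposition 2.** *For every $n\ge1$ and $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $G$ be a compact game with players $0,1,\dots,n$, with $\|u_i\|\le1$ and $\mathcal A_1,\dots,\mathcal A_n$ finite. Every non-empty convex $\mathcal C$ contains a distribution $p$ such that:*

1. *$u_0(pT)\le u_0(p)+\varepsilon$ for every deviation $T$ of player $0$ with $pT\in\mathcal C$;*
2. *$u_i(pT)\le u_i(p)+\varepsilon$ for every $i\ge1$ and every deviation $T$ of $i$ with $\operatorname{dist}(pT,\mathcal C)<\delta$.*

**Proof of Proposition 2.** Let $\mathcal T$ be the compact convex set of families $\mathbf T=(T_1,\dots,T_n)$ of deviations. Put
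$$L_i=T_i-I,\qquad S_i=\frac{I+T_i}2,\qquad P=\frac1n\sum_{i=1}^nS_i .$$
These operators commute with one another and with the deviations of player $0$.

*Step 1: a concave potential.* The binomial expansion gives the standard estimate
$$\|L_iS_i^j\|\le2^{1-j}\binom j{\lfloor j/2\rfloor}\le\frac2{\sqrt{j+1}}.$$
The operator $P^\tau$ is the expected product of $\tau$ independent uniform choices among the $S_i$. Hence $\|P^\tau L_i\|\le\mathbb E[2/\sqrt{Z+1}]$, where $Z$ is binomial with parameters $\tau$ and $1/n$. We can thus fix $\tau$, depending only on $n$ and $\varepsilon$, such that $\sum_i\|P^\tau L_i\|\le\varepsilon/2$. Define
$$H_{\mathbf T}(p)=u_0(p)-\frac8\varepsilon\sum_{k=0}^{\tau-1}\sum_{i=1}^n\|pP^kL_i\|.$$
This function is concave in $p$ and Lipschitz with constant $M=1+16n\tau/\varepsilon$. It is continuous in $\mathbf T$, uniformly in $p$. Set $\delta=1/M$.

Each point of $\mathcal T$ has a neighbourhood on which one fixed element of $\mathcal C$ maximizes $H_{\mathbf T}$ on $\mathcal C$ up to $\varepsilon$. A finite partition of unity and concavity yield a norm-continuous map $\mathbf T\mapsto p_{\mathbf T}\in\mathcal C$ with
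$$H_{\mathbf T}(p_{\mathbf T})\ge\sup_{\mathcal C}H_{\mathbf T}-\varepsilon. \tag{4}$$
A deviation of player $0$ increases none of the norms in $H_{\mathbf T}$. By (4), every $p_{\mathbf T}$ satisfies item 1.

*Step 2: a fixed point.* Suppose that no $p_{\mathbf T}$ satisfies item 2. For $i\ge1$ and a deviation $V$ of $i$, the conditions
$$\operatorname{dist}(p_{\mathbf T}V,\mathcal C)<\delta,\qquad u_i(p_{\mathbf T}V)>u_i(p_{\mathbf T})+\varepsilon$$
define an open subset of $\mathcal T$. These sets cover $\mathcal T$. Choose a finite subcover, indexed by pairs $(i_r,V_r)$, and a subordinate partition of unity $(\theta_r)$. Brouwer's theorem gives $\mathbf T$ such that
$$T_i=I+\sum_{r:\,i_r=i}\theta_r(\mathbf T)(V_r-I),\qquad 1\le i\le n.$$

Write $p=p_{\mathbf T}$. By convexity, the measure
$$pP=\Big(1-\frac1{2n}\Big)p+\frac1{2n}\sum_r\theta_r(\mathbf T)\,pV_r$$
is at distance less than $\delta$ from $\mathcal C$. So (4) gives $H_{\mathbf T}(pP)-H_{\mathbf T}(p)\le\varepsilon+M\delta<2$.

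On the other hand, $\sum_i\|pL_i\|\ge\sum_iu_i(pL_i)>\varepsilon$. The sum over $k$ telescopes, and
$$H_{\mathbf T}(pP)-H_{\mathbf T}(p)\ge-2+\frac8\varepsilon\sum_i\big(\|pL_i\|-\|pP^\tau L_i\|\big)>2.$$
This is a contradiction. ∎

### B. One infinite label set

**Theorem 2.** *Let $G$ be a labelled compact game with finitely many players and at most one infinite label set. If $\mathcal C$ is non-empty, convex and determined by the labels, then $G$ has a constrained correlated $\varepsilon$-equilibrium for every $\varepsilon>0$. The set $\mathcal C$ need not be closed.*

**Proof of Theorem 2.** We may assume that $\|u_i\|\le1$, $\varepsilon<1$, and the players are $0,\dots,n$, with $n\geq1$ and $\mathcal B_i$ finite for $i\ge1$. For $i\ge1$, choose a finite $X_i\subseteq\mathcal A_i$ and a Borel rounding map $\mathcal A_i\to X_i$ that preserves labels and changes $u_i$ by at most $\varepsilon$.

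Let $\mathcal C'$ consist of the elements of $\mathcal C$ concentrated on $\mathcal A_0\times\prod_{i\ge1}X_i$. It is convex, and rounding shows that it is non-empty. Take $p\in\mathcal C'$ from Proposition 2. A feasible deviation of player $0$ stays in $\mathcal C'$. A feasible deviation of another player, followed by rounding, also stays in $\mathcal C'$. Thus no feasible deviation gains more than $2\varepsilon$. ∎

### C. Constraints on finitely many expectations

**Theorem 3.** *Let $G$ be a compact game with finitely many players. Let $F\subseteq\mathcal A$ be Borel, $g:\mathcal A\to\mathbb R^k$ continuous and $\mathcal K\subseteq\mathbb R^k$ convex. If*
$$\mathcal C=\{p:\ p(F)=1,\ g(p)\in\mathcal K\}$$
*is non-empty, then for every $\varepsilon>0$ there is a constrained correlated $\varepsilon$-equilibrium with finite support.*

**Proof of Theorem 3.** Assume $\|u_i\|\le1$ and $\varepsilon<1$. Take $\delta$ from Proposition 2, with $n=|\mathcal N|$.

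*Step 1: reduction to a relative interior point.* Let $Y=\operatorname{conv}g(F)$. It contains $g(p)$ whenever $p(F)=1$. Suppose that $\mathcal K$ misses the relative interior of $Y$. Then some supporting hyperplane $H$ of $Y$ contains $\mathcal K\cap Y$ but not $Y$ [16, Theorem 11.6]. Every $p\in\mathcal C$ is concentrated on $F\cap g^{-1}(H)$. Replacing $F$ by this set preserves $\mathcal C$ and lowers the dimension of $Y$.

After finitely many replacements, $\mathcal K$ contains a relative interior point $y^*$ of $Y$. Let $V$ be the linear space parallel to the affine hull of $Y$. There are a finite $F_0\subseteq F$ and $r>0$ such that
$$y^*+\{v\in V:|v|\le r\}\subseteq\operatorname{conv}g(F_0). \tag{5}$$

*Step 2: a finite game.* Put $\gamma=r\delta/4$. Partition each $\mathcal A_i$ into finitely many Borel cells so that moving $a_i$ within its cell changes $u_i$ by at most $\varepsilon$ and $g$ by at most $\gamma$.

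For each $x\in F_0$, choose a finite product set $X^x=\prod_iX_i^x$ with $x\in X^x\subseteq F$ that maximizes the total number of cells met by its factors. Maximality gives
$$\{c\}\times X^x_{-i}\subseteq F\ \Longrightarrow\ X_i^x\text{ meets the cell of }c. \tag{6}$$

In an auxiliary game, player $i$ chooses a pair $(x,a_i)$ with $x\in F_0$ and $a_i\in X_i^x$. The utilities and $g$ ignore the indices $x$. Let $\hat F$ be the set of profiles at which all indices agree, and let
$$\hat{\mathcal C}=\{q:q(\hat F)=1,\ g(q)\in\mathcal K\}.$$
By (5), some $\hat q$ has support $\hat F$ and satisfies $g(\hat q)=y^*$. To find it, give a small weight to the uniform distribution on $\hat F$ and compensate on the copy of $F_0$.

Apply Proposition 2 to $\hat{\mathcal C}$, adding a player $0$ with one action, and call the result $\hat p$. Choose $t\in(0,\varepsilon]$ with $2t\sup|g|\le\gamma$. Let $\tilde p=(1-t)\hat p+t\hat q$, and let $p$ be its image when the indices are dropped. Then $p\in\mathcal C$, and its support is the finite set $\bigcup_xX^x$.

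*Step 3: deviations.* Let $T$ be a deviation of player $i$ with $pT\in\mathcal C$. Every point of $X^x$ has positive probability under $p$. So for $a_i\in X_i^x$, the premise of (6) holds for $T(a_i,\cdot)$-almost every $c$. Replace $c$ by a point of $X_i^x$ in its cell and keep the index $x$. This defines a deviation $\hat T$ of the auxiliary game that preserves $\hat F$, with
$$|u_i(\tilde p\hat T)-u_i(pT)|\le\varepsilon,\qquad|g(\tilde p\hat T)-g(pT)|\le\gamma.$$

Since $\|\tilde p-\hat p\|\le2t$, the vector $e=g(\hat p\hat T)-g(pT)\in V$ has norm at most $2\gamma$. By (5), some $q'$ on $\hat F$ satisfies $g(q')=y^*-re/(2\gamma)$. Hence
$$g\Big(\frac{r\,\hat p\hat T+2\gamma q'}{r+2\gamma}\Big)=\frac{r\,g(pT)+2\gamma y^*}{r+2\gamma}\in\mathcal K.$$
This shows that $\operatorname{dist}(\hat p\hat T,\hat{\mathcal C})<4\gamma/r=\delta$. By Proposition 2, $u_i(\hat p\hat T)\le u_i(\hat p)+\varepsilon$. Therefore $u_i(pT)-u_i(p)\le2\varepsilon+4t\le6\varepsilon$. ∎

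## VI. Counterexamples

Each example is a two-player compact game with a non-empty closed convex feasible set.

### A. No exact equilibrium under one linear constraint

The first example shows that Theorem 3 fails for $\varepsilon=0$.

**Example 1.** Both action sets are the one-point compactification $\{0,1,2,\dots,\infty\}$. Let $F$ be the closed set of profiles listed as
$$(\infty,\infty),\ (0,\infty),\ (0,0),\ (1,0),\ (1,1),\ (2,1),\ (2,2),\ \dots$$
Define $u(k,k)=0$ for $k\le\infty$, $u(0,\infty)=1$, and $u(k+1,k)=2^{-k}$ for $k<\infty$. This function is continuous on $F$, so it extends continuously to $\mathcal A$. Let $u_1=-u_2=u$ and
$$\mathcal C=\Big\{p:\int\operatorname{dist}(a,F)\,dp\le0\Big\}=\{p:p(F)=1\}.$$

From each profile in the list to the next, one player changes her action and strictly gains. She never returns to the action that she leaves. Given $p\in\mathcal C$, take the first profile of positive probability. The recommendation of the player who moves next identifies this profile. Making her move at that recommendation is a feasible and profitable pure deviation. So there is no equilibrium.

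### B. No exact equilibrium with one infinite label set

The second example shows that Theorem 1 cannot allow even one infinite label set, and that Theorem 2 fails for $\varepsilon=0$.

**Example 2.** Let $S=[-1,1]^2$ with the Euclidean norm, and let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Player $0$ chooses $\alpha=(a,c,e)\in S\times S\times\mathbb T$, which is also her label. Player $1$ chooses $(\xi,w,d)\in\{-1,1\}^2\times\{-2,2\}\times\mathbb T$. Her label is $(\xi,w)$, which takes eight values. The utilities are
$$u_0=-|a-\xi|^2+c\cdot\xi+h(d-e),\qquad u_1=w+\varphi(a)\cdot\xi-12\,c\cdot\xi-h(d-e).$$
Here $h(\theta)=\sum_{k\ge1}2^{-k}\cos k\theta$ and $\varphi(a)=a^\perp-2a$, with $a^\perp=(-a_2,a_1)$. Note that $|\varphi|\le4$.

For $a,x\in S$, define
$$g(a,x)=2|a|-|x-2a|\quad(a\ne0),\qquad g(0,x)=x_1.$$
This function is jointly upper semicontinuous. It is concave and $1$-Lipschitz in $x$, and $|g(a,x)|\le|x|=g(x,x)$. Let
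$$\mathcal C=\big\{p:\ \mathbb Ec=0,\ \ \mathbb Ew\le\mathbb E\,g(a,\mathbb E[\xi\mid a])\big\}.$$
This set is non-empty and determined by the labels.

By Jensen's inequality, the second condition holds exactly when one can adjoin an $S$-valued variable $X$ with $\mathbb E[X-\xi\mid a]=0$ and $\mathbb Ew\le\mathbb Eg(a,X)$. The joint laws with these properties form a compact convex set. Hence $\mathcal C$ is compact and convex.

Suppose that $p\in\mathcal C$ has no feasible profitable pure deviation.

*Player 1 can randomize.* Changing only $d$ or only $e$ is always feasible. Since $h$ has mean zero and player $1$ can make $d$ any constant, $\mathbb Eh(d-e)\le0$. Optimality for player $0$ then gives
$$\mathbb E\max_{e'}\mathbb E[h(d-e')\mid\alpha]\le0.$$
The continuous function of $e'$ being maximized has mean zero, so almost surely it vanishes identically. Its Fourier coefficients show that $d$ is uniform conditionally on $\alpha$. Using functions of $d$, player $1$ can therefore give $(\xi,w)$ any law, independently of $\alpha$, while keeping $d$.

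*Player 0 learns nothing about the mean of $\xi$.* Put $x=\mathbb E[\xi\mid\alpha]$, $y=\mathbb E\xi$ and $\eta=\mathbb E|x-y|$. Let $\sigma=(x-y)/|x-y|$, with $\sigma=0$ when $x=y$. Replacing $c$ by $(\sigma-\mathbb E\sigma)/2$ is feasible, so $\mathbb E[c\cdot\xi]\ge\eta/2$.

Now let player $1$ draw $(\xi,w)$ independently of $\alpha$, with means $y$ and $\mathbb Eg(a,y)$. This is feasible. She loses at most $\eta$ on the first term of $u_1$ and at most $4\eta$ on the second, and gains at least $6\eta$ on the third. Hence $\eta=0$.

*Contradiction.* Since $g(y,y)\ge g(a,y)$, player $0$ may replace $a$ by $y$, gaining $\mathbb E|a-y|^2$. So $a=y$ almost surely. Let $v(z)=g(y,z)+\varphi(y)\cdot z$. Apart from the term in $h$, player $1$ receives at most $v(y)$ and can obtain $v(z)$ for any $z\in S$. Thus $y$ maximizes $v$ on $S$.

This is false for $y=0$, where $v(z)=z_1$. For $y\ne0$,
$$\nabla v(y)=y/|y|-2y+y^\perp\ne0,$$
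so $y$ must lie on the boundary of $S$. There $|y|\ge1$, and the derivative in the direction $-y$ is $2|y|^2-|y|>0$. Hence there is no equilibrium.

If $d$ and $e$ are deleted, player $1$ has only eight actions, and the same argument excludes an equilibrium against randomized deviations.

### C. No approximate equilibrium with two infinite label sets

Let $\Omega$ be the product of copies of $\mathbb T$ indexed by the vertices of the infinite rooted tree in which each vertex has ten children. Let $\mu$ be the uniform product measure. Write $\omega_\varnothing$ for the root coordinate and $\omega^{(j)}\in\Omega$ for the $j$-th subtree. For measurable $Y:\Omega\to[-1,1]$, define
$$\bar Y(\omega)=\frac1{10}\sum_{j=1}^{10}Y(\omega^{(j)}),\qquad(\Theta Y)(\omega)=\cos\big(\omega_\varnothing+10\bar Y(\omega)\big).$$

**Lemma 2.** *Every such $Y$ satisfies $\int|Y-\Theta Y|\,d\mu>1/128$.*

**Proof of Lemma 2.** Otherwise $\|Y-\Theta Y\|_2\le1/8$, since $|Y-\Theta Y|\le2$. Obtain $\omega[k]$ from $\omega$ by independently redrawing all coordinates of depth at least $k$. Put
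$$D_k=Y(\omega)-Y(\omega[k]),\qquad D_k'=\Theta Y(\omega)-\Theta Y(\omega[k]).$$
Then $\|D_k\|_2\ge\|D_k'\|_2-1/4$. Martingale convergence gives $\|D_k\|_2\to0$.

The root is uniform, the subtrees are independent, and $D_k$ has a symmetric law. Therefore
$$\|D_0'\|_2=1,\qquad\|D'_{k+1}\|_2^2=1-(\mathbb E\cos D_k)^{10}.$$
For $|t|\le2$ we have $-1/2\le\cos t\le1-t^2/3$. So $\|D_k\|_2\ge1/2$ implies
$$\|D'_{k+1}\|_2^2\ge1-(11/12)^{10}>9/16,$$
and hence $\|D_{k+1}\|_2\ge1/2$. As $\|D_0\|_2\ge3/4$, this contradicts $\|D_k\|_2\to0$. ∎

**Example 3.** Player $0$ chooses $(\omega',a,c)$ and player $1$ chooses $(\omega,x,s)$, both in $\Omega\times[-1,1]^2$. The utilities are
$$u_0=-(a-s)^2+cs,\qquad u_1=-|x-\cos(\omega_\varnothing+10a)|-40cs.$$
Writing $Y=\mathbb E[x\mid\omega]$, define $\mathcal C$ by
$$\omega'=\omega\ \text{a.s.},\qquad\omega\sim\mu,\qquad\mathbb E[c\mid\omega]=0,\qquad\mathbb E[s\mid\omega]=\bar Y.$$

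For continuous $f$ on $\Omega$, let $f_j$ be the continuous function obtained by integrating $f$ over the coordinates outside the $j$-th subtree. Given the first two conditions, the last two say that, for all such $f$,
$$\mathbb E[cf(\omega)]=0,\qquad \mathbb E[sf(\omega)]=\frac1{10}\sum_j\mathbb E[xf_j(\omega)].$$
So $\mathcal C$ is closed and convex. Taking $c=x=s=0$ shows that it is non-empty.

Suppose that no feasible pure deviation from $p\in\mathcal C$ gains more than $\varepsilon$. Put $\hat s=\mathbb E[s\mid\omega,a,c]$, $\eta=\mathbb E|\hat s-\bar Y|$ and $\sigma=\operatorname{sign}(\hat s-\bar Y)$. Player $0$ may replace $a$ by $\hat s$, or $c$ by $(\sigma-\mathbb E[\sigma\mid\omega])/2$. These two deviations give
$$\mathbb E(a-\hat s)^2\le\varepsilon,\qquad\mathbb E[cs]\ge\eta/2-\varepsilon.$$
In particular, $\mathbb E|\cos(\omega_\varnothing+10a)-\Theta Y|\le10(\sqrt\varepsilon+\eta)$. By Jensen's inequality and Lemma 2,
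$$u_1(p)\le-\frac1{128}+10(\sqrt\varepsilon+\eta)-20\eta+40\varepsilon.$$

Player $1$ may instead choose $x=\Theta Y(\omega)$ and $s=\overline{\Theta Y}(\omega)$. This is feasible, makes $\mathbb E[cs]=0$, and pays at least $-10(\sqrt\varepsilon+\eta)$. Consequently
$$\frac1{128}\le20\sqrt\varepsilon+41\varepsilon.$$
This fails for $\varepsilon=10^{-7}$. The game has no constrained correlated $10^{-7}$-equilibrium.

## VII. Conclusion

The existence theorem of [1] extends to compact games with countably many players when a non-empty closed convex feasible set is determined by finitely many labels per player. With finitely many players, one infinite label set preserves approximate existence but may destroy exact existence, and two may destroy both. Approximate existence also holds, for finitely many players, under forbidden profiles and convex conditions on finitely many expectations of continuous functions.

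Two questions remain. The first is whether an exact equilibrium against pure deviations always exists for closed convex feasible sets when only one *action* set is infinite. Example 2 answers this negatively only for randomized deviations. The second is which assumptions make Theorem 3 exact. This matters most for connected action sets, on which every finite labelling is constant.

## Appendix

We prove estimate (1) for completeness, without claiming it as new or optimizing the constant.

**Lemma 3.** *For every $m$ there is $K_m<\infty$ such that $\int_0^\infty\|Qe^{tQ}\|\,dt\le K_m$ for every generator $Q$ on $m$ states.*

**Proof of Lemma 3.** Let $z=-\alpha+\mathrm i\beta$ be an eigenvalue of $Q$. Since $e^{tQ}$ is stochastic, $\alpha\ge0$. Scale an eigenvector $v$ so that its entries lie in the unit disc and one of them equals $1$. Then $e^{tz}$ lies in the convex hull of these entries for all $t\ge0$.

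There are at most $m$ entries, so some angle $\theta$ satisfies
$$\operatorname{Re}(e^{-\mathrm i\theta}v_b)\le c:=\cos\frac\pi{m+2}\qquad\text{for all }b.$$
If $\beta\ne0$, choose $t\in[0,2\pi/|\beta|)$ with $t\beta\equiv\theta$ modulo $2\pi$. Then $e^{-\alpha t}\le c$. In all cases, therefore, $|\beta|\le\gamma\alpha$ with $\gamma=2\pi/\log(1/c)$.

The matrix $R=(I-Q)^{-1}=\int_0^\infty e^{-t}e^{tQ}\,dt$ is stochastic. Its eigenvalues $w_1,\dots,w_m$, listed with multiplicity, lie in the convex set
$$W=\{w:0<|w|\le1,\ |\operatorname{Im}w|\le\gamma\operatorname{Re}w\}.$$
On $W$ we have $\operatorname{Re}(1/w)\ge1/(|w|\sqrt{1+\gamma^2})$. Hence $f(w)=w^{-2}e^{1-1/w}$ and each of its derivatives are bounded on $W$. Newton's interpolation formula gives
$$(I-Q)^2e^Q=f(R)=\sum_{k=1}^mf[w_1,\dots,w_k]\prod_{j<k}(R-w_jI).$$
By the Hermite–Genocchi formula, the $k$-th divided difference has modulus at most $\sup_W|f^{(k-1)}|/(k-1)!$. Each factor $R-w_jI$ has norm at most $2$. Thus $\|(I-Q)^2e^Q\|\le c_m$, with $c_m$ depending only on $m$.

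Applying this bound to the generator $tQ$ gives
$$\|Qe^{tQ}\|\le c_m\|Q(I-tQ)^{-2}\|=c_m\Big\|\frac d{dt}(I-tQ)^{-1}\Big\|.$$
Each entry of $(I-tQ)^{-1}$ is a ratio of polynomials of degree at most $m$, with values in $[0,1]$ for $t\ge0$. It is either constant or takes each value at most $m$ times, so its total variation is at most $m$. Summing over the $m^2$ entries proves the lemma with $K_m=c_mm^3$. ∎
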